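\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar{x}}
\def\ow{\bar{\omega}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}^F_Q}
\def\dom{\mbox{\rm dom}\,}
\def\h{\hfill\square}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF THE SUBDIFFERENTIAL FORMULAS FOR MINIMAL TIME FUNCTIONS WITH UNBOUNDED DYNAMICS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Nam, Villalobos, and An computed the subdifferential of the \emph{minimal time function} generated by an unbounded convex dynamic and applied the result to the \emph{smallest intersecting ball problem}. Their central formula describes the subgradients outside the target through normals to an enlargement of the target. We prove it directly from the definitions, with one inequality for each inclusion: a point is moved forward to the target and then backward with a second, freely chosen velocity. The same argument covers the points of the target, and it is valid for arbitrary nonempty targets and dynamics. We also recover their other subdifferential formulas for this function and their two theorems on intersecting balls.

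\medskip
\noindent{\bf Key words.} Minimal time functions, unbounded dynamics, subdifferential, normal cone, smallest intersecting ball.}

\section{Introduction and Preliminaries}

In 1857 Sylvester \cite{syl} asked for the least circle containing finitely many given points of the plane. If the points are replaced by sets $\Omega_1,\ldots,\Omega_m$ and the disk by a set $F$, one obtains the smallest intersecting ball problem: choose a center $x$ in a constraint set $\Omega$ so that $x+rF$ meets every $\Omega_i$ with $r\ge0$ as small as possible. The radius needed to reach one target $Q$ is measured by the minimal time function with dynamic $F$,
\begin{equation}\label{MT}
\T(x)=\inf\{t\geq 0: (x+tF)\cap Q\neq \emptyset\},
\end{equation}
where $\inf\emptyset=\infty$. The problem thus leads to
\begin{equation}\label{SIB}
\mbox{minimize }\ \mathcal{T}(x)=\max_{1\le i\le m}\mathcal{T}^F_{\Omega_i}(x)\ \mbox{ subject to } x\in \Omega,
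\end{equation}
and to solve (\ref{SIB}) numerically one needs the subgradients of (\ref{MT}).

Unless more is stated, our only assumption is the following:
\begin{center}
\emph{$F$ and $Q$ are nonempty subsets of a real normed space $X$ with dual $X^*$.}
\end{center}
For a function $\varphi:X\to(-\infty,\infty]$ and a point $\ox$ of $\dom\varphi=\{x:\varphi(x)<\infty\}$, and for a set $D$ containing $\ox$, we write
\begin{align*}
\partial\varphi(\ox)&=\{x^*\in X^*:\la x^*,x-\ox\ra\le\varphi(x)-\varphi(\ox)\mbox{ for all }x\in X\},\\
N(\ox;D)&=\{x^*\in X^*:\la x^*,x-\ox\ra\le0\mbox{ for all }x\in D\}.
\end{align*}
These are the subdifferential and the normal cone of convex analysis, and we keep the same definitions for nonconvex data. With $\sigma_F(x^*)=\sup_{f\in F}\la x^*,f\ra$, put
\[
C^*=\{x^*\in X^*:\sigma_F(-x^*)\le1\},\qquad S^*=\{x^*\in X^*:\sigma_F(-x^*)=1\}.
\]
The enlargements of the target are the sets $Q_r=\{x\in X:\T(x)\le r\}$, $r\ge0$.

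The main result of Nam, Villalobos, and An \cite[Theorems 4.1--4.4]{nva} is the computation of $\partial\T$ for a convex target and a closed convex dynamic that may be unbounded. It is stated in full as Corollary~\ref{main} below. Its central part is the formula
\begin{equation}\label{central}
\partial\T(\ox)=N(\ox;Q_r)\cap S^*,\qquad r=\T(\ox)>0,
\end{equation}
from which they derive a second formula in terms of a projection of $\ox$ onto $Q$. Earlier results of this kind concern distance functions \cite{bfq} and bounded dynamics \cite{cw,hn,mn}.

The proof of (\ref{central}) in \cite{nva} rests on two lemmas, both of which use the convexity of $F$:
\begin{align}
\T(x)&=\mathcal{T}^F_{Q_r}(x)+r&&\mbox{if }r<\T(x)<\infty,\label{old1}\\
\T(x-tf)&\le\T(x)+t&&\mbox{if }t\ge0\mbox{ and }f\in F.\label{old2}
\end{align}
For points outside $Q_r$, the subgradient inequality is checked by combining (\ref{old1}) with a separately proved formula for $\partial\mathcal{T}^F_{Q_r}$ on $Q_r$. For points inside $Q_r$, it is checked by means of (\ref{old2}). The later proof of Cuong, Mordukhovich, Nam, and Wells \cite[Theorem 4.5]{cmnw}, for locally convex spaces and $0\in\mbox{int}\,F$, follows the same plan.

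Our proof needs neither lemma, no previous subdifferential formula, and no distinction between these two kinds of points. If $x+tf\in Q$, then $x+tf-rg\in Q_r$ for every $g\in F$, whether $t$ is larger or smaller than $r$. Testing a normal to $Q_r$ at these points gives the subgradient inequality at $x$.

We have not seen this step in the literature. The other ingredients have precedents. Moving backward from the target for a long time is used in the proof of \cite[Theorem 4.2]{nva}. For a single velocity $F=\{v\}$, Nam and Z\u alinescu \cite[Proposition 3.1 and Theorem 3.2]{nz} compute the Fenchel conjugate of (\ref{MT}) along backward rays, and then describe the subgradients by normals to $Q$ at the exact arrival point. The first half of our proof is a version of their reasoning that needs no conjugate and no exact arrival point. For the projection formula we write out the classical argument for infimal convolutions (see \cite[Corollary 2.4.7]{z}), and the analysis of the subgradient method is the standard one (see \cite{bno}).

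Section 2 collects the few properties of (\ref{MT}) that we use. Section 3 proves the subdifferential formulas, and Section 4 deduces the results of \cite{nva} on intersecting balls.

\section{General Properties of Minimal Time Functions}

Since $(\omega-sg)+sg=\omega$, definition (\ref{MT}) gives
\begin{equation}\label{back}
\T(\omega-sg)\le s\quad\mbox{for all }\omega\in Q,\ g\in F,\ s\ge0.
\end{equation}
In other words, $Q-sF\subseteq Q_s$. Nothing else is needed for (\ref{central}).

Let $\rho_F(u)=\inf\{t\ge0:u\in tF\}$ be the Minkowski function of $F$. Then
\begin{equation}\label{rep}
\T(x)=\inf_{\omega\in Q}\rho_F(\omega-x),
\end{equation}
because each side is the infimum of $t$ over the pairs $(\omega,t)\in Q\times[0,\infty)$ with $\omega-x\in tF$. We denote by $\Pi_F(x;Q)$ the set of points $\omega\in Q$ that attain the infimum in (\ref{rep}).

If $F$ is closed and convex and $0\in F$, its asymptotic cone is
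\[
F_\infty=\{d\in X:td\in F\mbox{ for all }t>0\}=\bigcap_{t>0}tF.
\]
This cone contains $0$, so by (\ref{back}),
\begin{equation}\label{zero}
Q\subseteq Q-F_\infty\subseteq Q_0.
\end{equation}
The next lemma translates the hypothesis $\ox\notin Q-F_\infty$ of \cite{nva} into $\T(\ox)>0$. It combines Theorem 3.1 and Lemma 5.1 of that paper. Recall that a closed bounded convex subset of a reflexive Banach space is weakly compact.

\begin{lemma}\label{att}
Let $F$ be closed and convex with $0\in F$, let $Q$ be weakly compact, and let $r=\T(\ox)<\infty$. Then there is $\ow\in Q$ such that $\ow-\ox\in rF$ if $r>0$, and $\ow-\ox\in F_\infty$ if $r=0$. In particular, $\Pi_F(\ox;Q)\ne\emptyset$ and $Q_0=Q-F_\infty$.
\end{lemma}
\noindent{\bf Proof. }The sets $tF$ increase with $t$ and, being closed and convex, are weakly closed. Hence the sets $Q\cap(\ox+tF)$ for $t>r$ are nonempty, nested, and weakly compact. They have a common point $\ow$, and $(\ow-\ox)/t\in F$ for all $t>r$. If $r=0$, this says that $\ow-\ox\in F_\infty$. If $r>0$, let $t\downarrow r$. The last two assertions follow from (\ref{rep}) and (\ref{zero}). $\h$

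\section{Convex Subdifferentials of Minimal Time Functions}

We treat points with $\T(\ox)=0$ and with $\T(\ox)>0$ together. By (\ref{back}), the choice $D=Q_r$ is always allowed in the theorem below, and it gives (\ref{central}).

\begin{theorem}\label{level}
Let $r=\T(\ox)<\infty$, and let $D$ be a set with $\ox\in D$ and $Q-rF\subseteq D\subseteq Q_r$. Then
\[
\partial\T(\ox)=\begin{cases}N(\ox;D)\cap C^*&\mbox{if }r=0,\\ N(\ox;D)\cap S^*&\mbox{if }r>0.\end{cases}
\]
\end{theorem}
\noindent{\bf Proof. }Let $x^*\in\partial\T(\ox)$. Since $\T\le r$ on $D$, we have $x^*\in N(\ox;D)$. Take any $t\ge0$ and $f\in F$ with $\ox+tf\in Q$. For $s\ge0$ and $g\in F$, the subgradient inequality at the point $\ox+tf-sg$ and (\ref{back}) give
\[
s\la-x^*,g\ra-t\la-x^*,f\ra\le s-r.
\]
Dividing by $s$ and letting $s\to\infty$, we get $\sigma_F(-x^*)\le1$. Setting $s=0$, we get $r\le t\,\sigma_F(-x^*)$. Since $t$ can be taken arbitrarily close to $r$, it follows that $\sigma_F(-x^*)=1$ if $r>0$.

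Conversely, let $x^*$ belong to the right side. In both cases $\sigma_F(-x^*)\le1$ and $r\sigma_F(-x^*)=r$. Let $x\in\dom\T$, and take any $t\ge0$ and $f\in F$ with $x+tf\in Q$. For $g\in F$, the point $x+tf-rg$ lies in $Q-rF\subseteq D$, so $x^*\in N(\ox;D)$ gives
\[
\la x^*,x-\ox\ra+r\la-x^*,g\ra\le t\la-x^*,f\ra\le t.
\]
Taking the supremum over $g$ and then the infimum over $t$, we get $\la x^*,x-\ox\ra+r\le\T(x)$. Thus $x^*\in\partial\T(\ox)$. $\h$

\medskip
The projection formula does not depend on Theorem~\ref{level}. It follows by separating the variables in (\ref{rep}).

\begin{theorem}\label{proj}
Let $\ox\in\dom\T$ and $\ow\in\Pi_F(\ox;Q)$. Then
\[
\partial\T(\ox)=[-\partial\rho_F(\ow-\ox)]\cap N(\ow;Q).
\]
\end{theorem}
\noindent{\bf Proof. }Put $\bar u=\ow-\ox$. By (\ref{rep}), $x^*\in\partial\T(\ox)$ means that $\la x^*,x-\ox\ra\le\rho_F(\omega-x)-\rho_F(\bar u)$ for all $\omega\in Q$ and $x\in X$. With $u=\omega-x$, this reads
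\[
\la x^*,\omega-\ow\ra+\la-x^*,u-\bar u\ra\le\rho_F(u)-\rho_F(\bar u)\quad\mbox{for all }\omega\in Q,\ u\in X.
\]
The case $u=\bar u$ says that $x^*\in N(\ow;Q)$, and the case $\omega=\ow$ says that $-x^*\in\partial\rho_F(\bar u)$. The general case is the sum of these two. $\h$

\medskip
We can now read off Theorems 4.1--4.4 of \cite{nva}. As in that paper, subdifferentials are taken at points of the domain.

\begin{corollary}\label{main}
Let $F$ be closed and convex, let $Q$ be convex, and let $\ox\in\dom\T$.\\[1ex]
{\rm (i)} If $\ox\in Q$, then $\partial\T(\ox)=N(\ox;Q)\cap C^*$.\\[1ex]
{\rm (ii)} If $0\in F$ and $\ox\in Q-F_\infty$, in particular if $0\in F$ and $\ox\in Q$, then
\[
\partial\T(\ox)=N(\ox;Q-F_\infty)\cap C^*.
\]
{\rm (iii)} If $X$ is a reflexive Banach space, $Q$ is closed and bounded, $0\in F$, and $\ox\notin Q-F_\infty$, then $r=\T(\ox)>0$, the set $\Pi_F(\ox;Q)$ is nonempty, and for each of its points $\ow$,
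\[
\partial\T(\ox)=N(\ox;Q_r)\cap S^*=[-\partial\rho_F(\ow-\ox)]\cap N(\ow;Q).
\]
\end{corollary}
\noindent{\bf Proof. }For (i), take $D=Q$ in Theorem~\ref{level}. For (ii), take $D=Q-F_\infty$ and use (\ref{zero}). In (iii), Lemma~\ref{att} gives $r>0$ and $\Pi_F(\ox;Q)\neq\emptyset$. Now apply Theorem~\ref{level} with $D=Q_r$, and Theorem~\ref{proj}. $\h$

\medskip
The following example shows that Theorem~\ref{level} holds even where the two lemmas of the earlier proof are false.

\begin{example}{\rm
In $\R^2$, let $Q=\{0\}$, $F=\{(1,0),(0,1),(\frac13,\frac13)\}$, and $\ox=(-1,0)$, so that $r=\T(\ox)=1$. The point $x=\ox-(0,1)$ has $\T(x)=3$ and $\mathcal{T}^F_{Q_1}(x)\le1$. Hence both (\ref{old1}) and (\ref{old2}) fail. Theorem~\ref{level} applies with $D=Q_1=-[0,1]F$ and gives $\partial\T(\ox)=\{-1\}\times[-1,\infty)$.}
\end{example}

The singular subdifferential $\partial^\infty\T(\ox)$ consists of those $x^*$ for which $(x^*,0)$ is normal to the epigraph of $\T$ at $(\ox,\T(\ox))$. The epigraph projects onto the domain, so this set is $N(\ox;\dom\T)$. Put $F^*_+=\{x^*\in X^*:\la x^*,f\ra\ge0\mbox{ for all }f\in F\}$. The three parts of \cite[Proposition 4.1]{nva} are the cases $D=Q$, $D=Q-F_\infty$, and $D=Q_r$ of the next statement.

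\begin{proposition}
If $\ox\in D$ and $Q\subseteq D\subseteq\dom\T$, then $\partial^\infty\T(\ox)=N(\ox;D)\cap F^*_+$.
\end{proposition}
\noindent{\bf Proof. }The domain of $\T$ consists exactly of the points $\omega-sg$ in (\ref{back}). Thus $x^*\in\partial^\infty\T(\ox)$ if and only if
\[
\la x^*,\omega-\ox\ra\le s\la x^*,g\ra\quad\mbox{for all }\omega\in Q,\ g\in F,\ s\ge0.
\]
If $x^*\in N(\ox;D)\cap F^*_+$, the left side is nonpositive and the right side is nonnegative. Conversely, letting $s\to\infty$ gives $x^*\in F^*_+$, and $N(\ox;\dom\T)\subseteq N(\ox;D)$. $\h$

\section{Applications to the Smallest Intersecting Ball Problem}

For completeness we derive Theorems 5.1 and 5.2 of \cite{nva}. In this section $F$ is closed and convex with $0\in\mbox{int}\,F$, and $\Omega,\Omega_1,\ldots,\Omega_m$ are nonempty closed bounded convex sets. Call a pair $(x,t)\in\Omega\times[0,\infty)$ \emph{feasible} if $x+tF$ meets every $\Omega_i$. A point $\ox$ solves the smallest intersecting ball problem with smallest radius $r$ if $(\ox,r)$ is feasible and $r\le t$ for every feasible pair $(x,t)$.

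\begin{theorem}
Let $X$ be a reflexive Banach space, and suppose that no point of $\Omega$ lies in all the sets $\Omega_i-F_\infty$. Then $\ox$ solves {\rm(\ref{SIB})} with $r=\mathcal{T}(\ox)$ if and only if $\ox$ solves the smallest intersecting ball problem with smallest radius $r$.
\end{theorem}
\noindent{\bf Proof. }Fix $x\in\Omega$. The number $\mathcal{T}(x)$ is finite because $0\in\mbox{int}\,F$, and it is positive by the hypothesis and Lemma~\ref{att}. Hence $\mathcal{T}(x)F$ contains $F_\infty$ and every $sF$ with $0<s\le\mathcal{T}(x)$. By the same lemma, $(x,\mathcal{T}(x))$ is feasible. By (\ref{MT}), no pair $(x,t)$ with $t<\mathcal{T}(x)$ is feasible. So $\mathcal{T}(x)$ is the least feasible radius at the center $x$, and both problems ask for its minimum over $\Omega$. $\h$

\begin{theorem}
Let $X=\R^n$ with the Euclidean norm, and let $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Start from $x_1\in\Omega$. Given $x_k$, choose $i$ with $\mathcal{T}^F_{\Omega_i}(x_k)=\mathcal{T}(x_k)$. If $x_k\in\Omega_i-F_\infty$, put $x_k^*=0$. Otherwise choose
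\[
\omega_k\in\Pi_F(x_k;\Omega_i)\quad\mbox{and}\quad x_k^*\in[-\partial\rho_F(\omega_k-x_k)]\cap N(\omega_k;\Omega_i).
\]
Let $x_{k+1}$ be the Euclidean projection of $x_k-\alpha_kx_k^*$ onto $\Omega$. These choices are always possible, and $\{x_k\}$ converges to a point of the solution set $S$ of {\rm(\ref{SIB})}. The numbers $V_k=\min_{j\le k}\mathcal{T}(x_j)$ converge to the optimal value $\overline V$, and
\[
V_k-\overline V\le\frac{d(x_1;S)^2+L^2\sum_{j=1}^k\alpha_j^2}{2\sum_{j=1}^k\alpha_j},
\]
where $d(x_1;S)$ is the distance from $x_1$ to $S$ and $L$ is a Lipschitz constant of $\mathcal{T}$.
\end{theorem}
\noindent{\bf Proof. }The Minkowski function of a convex neighborhood of $0$ is sublinear and Lipschitz. By (\ref{rep}), each $\mathcal{T}^F_{\Omega_i}$ is therefore convex and Lipschitz on $\R^n$, and so it has a subgradient at every point. It follows that $\mathcal{T}$ is Lipschitz and that $S$ is nonempty and compact.

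If $x_k\in\Omega_i-F_\infty$, then $x_k$ minimizes $\mathcal{T}^F_{\Omega_i}$ by (\ref{zero}), so $0\in\partial\mathcal{T}^F_{\Omega_i}(x_k)$. Otherwise $\omega_k$ exists by Lemma~\ref{att}, and Theorem~\ref{proj} shows that $x_k^*$ is chosen from the nonempty set $\partial\mathcal{T}^F_{\Omega_i}(x_k)$. Since $\mathcal{T}^F_{\Omega_i}\le\mathcal{T}$ with equality at $x_k$, in both cases $x_k^*\in\partial\mathcal{T}(x_k)$, and hence $\|x_k^*\|\le L$. The projection onto $\Omega$ is nonexpansive, so for every $z\in S$,
\begin{equation}\label{step}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k(\mathcal{T}(x_k)-\overline V)+L^2\alpha_k^2.
\end{equation}
Summing (\ref{step}) with $z$ nearest to $x_1$ gives the stated bound, and thus $V_k\to\overline V$. It also gives $\sum\alpha_k(\mathcal{T}(x_k)-\overline V)<\infty$, so $\liminf\mathcal{T}(x_k)=\overline V$. As $\Omega$ is compact, a subsequence of $\{x_k\}$ converges to some $z\in S$. For this $z$ and all $k\ge j$, (\ref{step}) yields
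\[
\|x_k-z\|^2\le\|x_j-z\|^2+L^2\sum_{l\ge j}\alpha_l^2.
\]
The right side tends to $0$ as $j$ runs through the subsequence, and therefore $x_k\to z$. $\h$

\section{Concluding Remarks}

Theorems~\ref{level} and \ref{proj} use no convexity and no topology. Their proofs apply unchanged to any real vector space $X$, with any vector space of linear functionals in place of $X^*$, and so they also cover the locally convex setting of \cite{cmnw}. In Corollary~\ref{main}(iii), reflexivity and the assumptions on the target serve only to identify the zero set of $\T$ and to provide a projection.

The test points in Theorem~\ref{level} need not be close to $\ox$. The argument therefore relies on the subgradient inequality being global, and we make no claim about Fr\'echet or limiting subgradients for nonconvex targets.

\end{document}
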